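\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Var{{\rm Var}}
\def\ep{\varepsilon}

\begin{document}

\title{TRANSPORT-ENTROPY INEQUALITIES \\ WITH ARBITRARY EXPONENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounds $W_p \leq K T_\alpha^\theta$ on Kantorovich distances by R\'enyi divergence powers
are studied for all $p \geq 1$, $\alpha \geq 1$, $0<\theta \leq 1/2$, except for
$\alpha = p\theta = 1$. They are shown to be equivalent, with dimension-free constants, to
a moment condition together with the same bound for densities not exceeding 2.
The latter property is made explicit on the line. On $\R^n$, for $\theta = 1/2$ and $p>1$,
it is equivalent to a Poincar\'e-type inequality. For $1<p \leq 2$ and any $\theta$, it is
described, up to a logarithmic factor, by the rate of approximation of the reference measure
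by measures which satisfy such an inequality.
\end{abstract}

\maketitle

Contents:

\vskip2mm
1. Introduction

2. Moment conditions and Poincar\'e-type inequalities

3. Intermediate exponents

4. Bounded perturbations

5. Large values of the density. Proof of Theorems 2.1--2.2

6. Random test functions

7. Proof of Theorem 3.1 and Corollary 3.2

8. Proof of Theorem 3.3

9. Proof of Theorem 3.4

\section{{\bf Introduction}}

\noindent
Let $(E,\rho)$ be a complete separable metric space, and let $p \geq 1$. Throughout, $\mu$ belongs
to the class ${\mathcal P}_p(E)$ of Borel probability measures with a finite $p$-th moment, and
$\|\cdot\|_r$ is the norm in $L^r(\mu)$. The Kantorovich distance $W_p(\mu,\nu)$ is the infimum of
$(\E\,\rho(X,Y)^p)^{1/p}$ over all pairs $(X,Y)$ with marginals $\mu$ and $\nu$.
If $\nu$ has density $f$ with respect to $\mu$, put
$$
T_\alpha(\nu||\mu) = \frac{1}{\alpha-1}\Big[\int f^\alpha\,d\mu - 1\Big] \ \ (\alpha>1), \qquad
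T_1(\nu||\mu) = D(\nu||\mu) = \int f\log f\,d\mu,
$$
and otherwise let $T_\alpha = \infty$. These are the R\'enyi divergence powers (Tsallis distances).
We write $\beta = \frac{\alpha}{\alpha-1}$ and $q = \frac{p}{p-1}$.

Our question is which measures $\mu$ satisfy
\begin{equation}
W_p(\mu,\nu) \leq K\,T_\alpha(\nu||\mu)^\theta \quad {\rm for \ all} \ \nu. \tag{1.1}
\end{equation}
Densities close to 1 show that $\theta \leq 1/2$, unless $\mu$ is a point mass.

For $p=1$ and $\theta = 1/2$, the answer depends on the tails of $\mu$ only. This is due to Bobkov and
G\"otze \cite{BG} and Djellout, Guillin and Wu \cite{DGW} for $\alpha=1$, and to Bobkov and Ding
\cite{BDi} for $\alpha>1$. For $p>1$, Bolley and Villani \cite{BV} used weighted
Csisz\'ar-Kullback-Pinsker (CKP) inequalities to reach the exponent $\theta = \frac{1}{2p}$
for $\alpha=1$, under an exponential moment condition. Bobkov and Duggal \cite{BDu}, whose work is our
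starting point, obtained the same exponent for $\alpha>1$ from a finite moment of order
$(2\max(\beta,2)-2)\,p$. A two-point measure shows that no moment condition can give a larger exponent.

The other well-studied case is $p=2$, $\theta=1/2$. For $\alpha=2$, (1.1) is then equivalent to the
Poincar\'e inequality, see Jourdain \cite{J}, Ledoux \cite{L}, Liu \cite{Li}, and Ding \cite{Di} for other
orders $\alpha>1$. For $\alpha=1$, it is Talagrand's inequality \cite{T}, \cite{OV}.
Sufficient conditions for some further values of the parameters were given by Wang \cite{W}.

To the best of our knowledge, no criterion has been available for $\frac{1}{2p} < \theta < \frac12$.
The same is true of the classical inequality $W_p \leq K\sqrt{D}$ with $1<p<2$, apart from its
dual forms and its reformulation in terms of empirical measures \cite{NR}.
In this paper we consider all values
\begin{equation}
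p \geq 1, \quad \alpha \geq 1, \quad 0<\theta \leq 1/2, \qquad {\rm except \ for} \ \ \alpha = p\theta = 1.
\tag{1.2}
\end{equation}
The excluded inequalities $W_p^p \leq K^p D$ tensorize and have a theory of their own,
cf. \cite{G}, \cite{GRS}.

\section{{\bf Moment Conditions and Poincar\'e-type Inequalities}}

\noindent
Denote by $\mathcal H$ the class of measurable functions $h$ on $E$ with $|h| \leq 1$ and
$\int h\,d\mu=0$, and write $\mu_h = (1+h)\mu$. Define
$$
\omega_p(\ep) = \sup\big\{W_p(\mu,\mu_h): h \in {\mathcal H}, \ \|h\|_2 \leq \ep\big\}, \qquad
B = \sup_{\ep>0}\ \ep^{-2\theta}\,\omega_p(\ep).
$$
Up to a factor depending on $\alpha$, $B$ is the best constant in (1.1) for densities $f \leq 2$.

To measure the tails, put $r = \frac{1}{\theta(\alpha-1)}$ for $\alpha>1$, and let
$$
\|u\|_* = \left\{
\begin{array}{ll}
\inf\big\{t>0: \int \exp\{(|u|/t)^{1/\theta}\}\,d\mu \leq 2\big\} & {\rm if} \ \alpha=1, \ p\theta<1, \\[1mm]
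\sup_{t>0}\ t\,\mu\{|u|>t\}^{1/r} & {\rm if} \ \alpha>1, \ \alpha p\theta<1, \\[1mm]
\|u\|_r & {\rm if} \ \alpha>1, \ \alpha p\theta=1, \\[1mm]
0 & {\rm if} \ \alpha p\theta>1.
\end{array}\right.
$$
Denoting by $\rho_A(x)$ the distance from $x$ to a closed set $A$, put
$$
M = \sup\big\{\|\rho_A\|_*: \mu(A) \geq 1/2\big\}.
$$
Every such $A$ meets a fixed ball of measure greater than $1/2$. Hence $M$ is finite, if and only if
$\|\rho(\cdot,x_0)\|_* < \infty$ for some $x_0 \in E$.

\vskip4mm
{\bf Theorem 2.1.} {\sl Under $(1.2)$, the best constant in $(1.1)$ satisfies
$$
c\,(B+M) \leq K \leq C\,(B+M),
$$
where $c,C>0$ depend on $(p,\alpha,\theta)$ only.}

\vskip4mm
Thus the order $\alpha$ enters only through a moment condition, and this condition disappears
when $\alpha p\theta>1$. It remains to understand the function $\omega_p$.

Let $E = \R^n$ be the Euclidean space and $p>1$. For a probability measure $\eta$, denote by
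$S_p(\eta)$ the best constant in the Poincar\'e-type inequality
\begin{equation}
\sqrt{\Var_\eta(u)} \, \leq \, S_p(\eta)\,\Big(\int |\nabla u|^q\,d\eta\Big)^{1/q}, \quad u \in C_b^1.
\tag{2.1}
\end{equation}
Here $C_b^1$ is the class of bounded functions with a bounded continuous gradient.
In particular, $S_2^2$ is the usual Poincar\'e constant.

\vskip4mm
{\bf Theorem 2.2.} {\sl Let $\mu \in {\mathcal P}_p(\R^n)$, $p>1$, $\alpha \geq 1$, and
$(p,\alpha) \neq (2,1)$. The best constant in $(1.1)$ with $\theta=1/2$ satisfies
$$
c\,(S_p(\mu)+M) \leq K \leq C\,(S_p(\mu)+M),
$$
where $c,C>0$ depend on $(p,\alpha)$ only.}

\vskip4mm
{\bf Corollary 2.3.} {\sl For $1<p<2$, a measure $\mu \in {\mathcal P}_p(\R^n)$ satisfies
$W_p \leq K\sqrt D$ with some $K$, if and only if $S_p(\mu)<\infty$ and
$\int e^{c|x|^2}d\mu<\infty$ for some $c>0$. For $p>2$, the condition $S_p(\mu)<\infty$ alone
is necessary and sufficient.}

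\vskip4mm
Since $S_p \leq S_2$ for $p<2$, the Poincar\'e inequality and Gaussian tails together imply
$W_p \leq K\sqrt D$ for every $p<2$. For $p=2$, Cattiaux and Guillin \cite{CG} obtained this with
an extra logarithmic factor, and Gozlan \cite{G} showed that it is false without an extra factor.
So, the statement for $p<2$ does not extend to $p=2$.

Suppose that $1<p<2$ and that $\mu$ has a positive continuous density $\varphi$ on $\R$, with
distribution function $F$ and median $x_0$. Then (2.1) amounts to a pair of Hardy inequalities, and
by the Maz'ya-Rozin theorem (\cite{M}, Section 1.3), $S_p(\mu)$ is finite exactly when
$$
\int_{-\infty}^\infty \Big|\,F(x)(1-F(x)) \int_{x_0}^x \varphi(y)^{1-p}\,dy\,\Big|^{\frac{p}{2-p}}\,
\varphi(x)^{1-p}\,dx < \infty.
$$
For example, if $\varphi$ is proportional to $(1+|x|)^{-1-\kappa}$ and $\alpha>1$, then
$W_p \leq K\sqrt{T_\alpha}$ holds, if and only if $\kappa>\frac{2p}{2-p}$ and
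$\kappa \geq \frac{2}{\alpha-1}$.

\section{{\bf Intermediate Exponents}}

\noindent
For $\theta<1/2$, linearization of (1.1) gives no information, and $S_p(\mu)$ may be infinite.
Our main result is that (2.1) still governs the problem, once it is applied to measures near $\mu$.
Introduce the following analog of Peetre's $K$-functional:
$$
A_p(\ep) \, = \inf_{\eta \in {\mathcal P}_p(\R^n)} \big[\,W_p(\mu,\eta) + \ep\,S_p(\eta)\,\big].
$$
Put $L(\ep) = 1$ if $n=1$, and $L(\ep) = n+\log(1/\ep)$ if $n \geq 2$.

\vskip4mm
{\bf Theorem 3.1.} {\sl Let $1<p \leq 2$, $\mu \in {\mathcal P}_p(\R^n)$, and $0<\ep \leq 1$.
There exists a probability measure $\eta$ on $\R^n$ such that
\begin{equation}
W_p(\mu,\eta) \leq C\,\omega_p(\ep), \qquad \ep\,S_p(\eta) \leq C\sqrt{L(\ep)}\ \omega_p(\ep), \tag{3.1}
\end{equation}
where $C$ is an absolute constant. Moreover,
\begin{equation}
\tfrac13\,\omega_p(\ep) \, \leq \, A_p(\ep) \, \leq \, 2C\sqrt{L(\ep)}\ \omega_p(\ep). \tag{3.2}
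\end{equation}}

\vskip1mm
{\bf Corollary 3.2.} {\sl Let $1<p \leq 2$, $\mu \in {\mathcal P}_p(\R^n)$, and assume $(1.2)$.
For $(1.1)$ to hold with some $K$, it is sufficient that $M<\infty$ and $A_p(\ep) = O(\ep^{2\theta})$
as $\ep \to 0$. It is necessary that $M<\infty$ and
$A_p(\ep) = O\big(\ep^{2\theta}\log^\theta(1/\ep)\big)$.
For $n=1$, the sufficient condition is also necessary.}

\vskip4mm
No regularity or convexity of $\mu$ is assumed here. This may be compared with E.~Milman's theorem
\cite{Mi}, where a weak form of concentration yields a spectral gap for the measure itself,
provided that it is log-concave.

For $n \geq 3$ and $p=2$, the dependence on $\ep$ in (3.1) is optimal up to an iterated logarithm.

\vskip4mm
{\bf Theorem 3.3.} {\sl There is a sequence of pairs $(\mu,\ep)$, where $\mu$ is a compactly supported
probability measure on $\R^3$ and $\ep \to 0$, with the following property. Given $\lambda \geq 1$,
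for all but finitely many pairs, the bound $W_2(\mu,\eta) \leq \lambda\,\omega_2(\ep)$ implies
$$
\ep\,S_2(\eta) \, \geq \, \frac{c}{\lambda}\,\sqrt{\frac{\log(1/\ep)}{\log\log(1/\ep)}}\ \omega_2(\ep),
$$
where $c>0$ is an absolute constant.}

\vskip4mm
On the line, $\omega_p$ can also be computed directly, for every $p$. Let $F^{-1}$ be the quantile
function of $\mu$. For $k \geq 1$, put $I_k = [2^{-k-1},2^{-k}]$ and $I_{-k} = 1-I_k$,
and denote by $l_k$ the length of $I_k$, $k \neq 0$. Define
$$
\Omega_p(\ep) = \sup\, \Big(\sum_{k \neq 0} \int_{I_k}
\big(F^{-1}(s+\delta_k)-F^{-1}(s-\delta_k)\big)^p\,ds\Big)^{1/p},
$$
where the supremum is over all $0 \leq \delta_k \leq l_k/4$ with $\sum_k \delta_k^2/l_k \leq \ep^2$.
This is a modulus of smoothness in the spirit of Ditzian and Totik \cite{DT}.

\vskip4mm
{\bf Theorem 3.4.} {\sl For any $p \geq 1$ and $\mu \in {\mathcal P}_p(\R)$, we have
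$c\,\Omega_p \leq \omega_p \leq C\,\Omega_p$ with $c,C>0$ depending on $p$ only. Hence, under $(1.2)$,
the inequality $(1.1)$ holds with some $K$, if and only if $M<\infty$ and
$\Omega_p(\ep) = O(\ep^{2\theta})$ as $\ep \to 0$.}

\vskip4mm
Two points are left open. We do not know whether the logarithm is needed in (3.1) for $n=2$.
And when $p>2$, $\theta<1/2$ and $n \geq 2$, we obtain only the reduction given by Theorem 2.1.

\section{{\bf Bounded Perturbations}}

\noindent
{\bf Lemma 4.1.} {\sl If $h \geq -1$ is bounded and has $\mu$-mean zero, then, for any integer $N \geq 1$,
$$
W_p(\mu,\mu_h) \leq 2pN\,W_p(\mu,\mu_{h/N}).
$$}

{\bf Proof.} If $\sigma$ is a positive measure of mass $1/2$, then, leaving it in place, we get
$$
W_p\big(\tfrac12\nu_1+\sigma,\tfrac12\nu_2+\sigma\big) \leq 2^{-1/p}\,W_p(\nu_1,\nu_2).
$$
Take $\nu_1=\mu$, $\nu_2=\mu_{h/N}$, and $\sigma = (\frac12+\frac{j}{2N}h)\mu$ for $j=0,\dots,N-1$.
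By the triangle inequality, $W_p(\mu,\mu_{h/2}) \leq 2^{-1/p}N\,W_p(\mu,\mu_{h/N})$.
The choice $\nu_1=\mu$, $\nu_2=\mu_h$, $\sigma=\frac12\mu_h$ gives
$W_p(\mu_{h/2},\mu_h) \leq 2^{-1/p}\,W_p(\mu,\mu_h)$. It remains to add the two bounds, noting that
$W_p(\mu,\mu_h)$ is finite and $2^{1/p}-1 \geq \frac{1}{2p}$.
\qed

\vskip3mm
Let $A$ be a closed set with $\mu(A) \geq 1/2$. Then $h = 1_A/\mu(A)-1$ belongs to $\mathcal H$,
and $\mu_h$ is supported on $A$. Therefore,
\begin{equation}
\|\rho_A\|_p \leq W_p(\mu,\mu_h), \qquad \|h\|_2^2 \leq 2\mu(E \setminus A). \tag{4.1}
\end{equation}

The next lemma is essentially known. The lower bound is the linearization argument of \cite{OV},
and the upper bound is the comparison with a dual Sobolev norm, as in \cite{P}, \cite{L}.

\vskip4mm
{\bf Lemma 4.2.} {\sl If $p>1$ and $\mu \in {\mathcal P}_p(\R^n)$, then
$$
S_p(\mu) \, \leq \, \sup_{\ep>0}\ \omega_p(\ep)/\ep \, \leq \, p\,S_p(\mu).
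$$}

{\bf Proof.} Suppose that the supremum, say $b$, is finite. Given $u \in C_b^1$ and a small $s>0$,
let $(X,Y)$ be an optimal coupling of $\mu$ and $\mu_h$, where $h = s\,(u-\int u\,d\mu)$. Then
$$
s\,\Var_\mu(u) = \E\,(u(Y)-u(X)) \leq
\Big(\E\int_0^1 |\nabla u(X+t(Y-X))|^q\,dt\Big)^{1/q}\, b s\sqrt{\Var_\mu(u)}.
$$
As $s \to 0$, $Y-X \to 0$ in probability, so the first factor on the right tends to $\|\nabla u\|_q$.
Thus $S_p(\mu) \leq b$.

Conversely, let $S_p(\mu)<\infty$ and $h \in \mathcal H$. We have
$\int uh\,d\mu \leq S_p(\mu)\,\|h\|_2\,\|\nabla u\|_q$. By the Hahn-Banach theorem, there is a vector field
$\zeta$ with $\|\zeta\|_p \leq S_p(\mu)\,\|h\|_2$ such that
$\int uh\,d\mu = \int \langle \zeta,\nabla u\rangle\,d\mu$ for all $u \in C_b^1$. This means that
the curve $\mu_{sh}$, $0<s<1$, solves the continuity equation with velocity $\zeta/(1+sh)$.
The $W_p$-length of such a curve is at most the integral over $s$ of the $L^p(\mu_{sh})$-norm of the velocity
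(\cite{AGS}, Theorem 8.3.1). Since $1+sh \geq 1-s$,
$$
W_p(\mu,\mu_h) \leq \|\zeta\|_p \int_0^1 (1-s)^{\frac1p-1}\,ds = p\,\|\zeta\|_p.
$$
\qed

\vskip3mm
Such bounds pass to nearby measures by data processing (cf. \cite{Pd} for a similar step).

\vskip4mm
{\bf Lemma 4.3.} {\sl If $p>1$ and $\mu,\eta \in {\mathcal P}_p(\R^n)$, then
$\omega_p(\ep) \leq 3\,W_p(\mu,\eta)+p\,\ep\,S_p(\eta)$.}

\vskip3mm
{\bf Proof.} Let $(X,Y)$ be an optimal coupling of $\mu$ and $\eta$. For $h \in \mathcal H$ with
$\|h\|_2 \leq \ep$, put $\tilde h(Y) = \E\,(h(X)|Y)$. Then $|\tilde h| \leq 1$, $\E\,\tilde h(Y)=0$, and
$\E\,\tilde h(Y)^2 \leq \ep^2$. By Lemma 4.2, $W_p(\eta,\eta_{\tilde h}) \leq p\,\ep\,S_p(\eta)$.
Multiplying the law of $(X,Y)$ by $1+h(X) \leq 2$, we obtain a coupling of $\mu_h$ and $\eta_{\tilde h}$,
so that $W_p(\mu_h,\eta_{\tilde h}) \leq 2\,W_p(\mu,\eta)$. Now apply the triangle inequality.
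\qed

\section{{\bf Large Values of the Density. Proof of Theorems 2.1--2.2}}

\noindent
As in \cite{CG}, we truncate the density. The weighted CKP argument would move the excess mass through
a fixed point $x_0$. The next lemma replaces this point with a large set, which is what makes
the constants dimension-free.

\vskip4mm
{\bf Lemma 5.1.} {\sl Let $g \geq 0$ and $m = \int g\,d\mu \in (0,1]$. There is a function
$0 \leq \tilde g \leq 2$ with $\int \tilde g\,d\mu=m$ such that the optimal cost of transporting $g\mu$ to
$\tilde g\mu$, for the cost function $\rho^p$, does not exceed
$$
\sup\Big\{\int \rho_A^p\,g\,d\mu: \ A \ {\rm closed}, \ \mu(E \setminus A) \leq m/2\Big\}.
$$}

{\bf Proof.} By the Kantorovich duality (\cite{V}, Theorem 1.3), the cost is the supremum of
$$
\int vg\,d\mu - \int u\tilde g\,d\mu
$$
over all bounded continuous $u,v$ such that $v(x) \leq u(y)+\rho(x,y)^p$. This expression is affine in $(u,v)$
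and in $\tilde g$, and the admissible $\tilde g$ form a convex weakly compact subset of $L^2(\mu)$.
By the minimax theorem, we may therefore let $\tilde g$ depend on $(u,v)$.

Choose $t$ such that $\mu\{u>t\} \leq m/2 \leq \mu\{u \geq t\}$, and put
$$
\tilde g = m\,1_{\{u \geq t\}}/\mu\{u \geq t\}, \qquad A=\{u \leq t\}.
$$
Then $\int u\tilde g\,d\mu \geq tm$ and $v \leq t+\rho_A^p$. Hence the expression is at most
$\int \rho_A^p\,g\,d\mu$.
\qed

\vskip4mm
{\bf Proof of Theorem 2.1.} Put $\gamma=p\theta$. In this proof, constants depend on $(p,\alpha,\theta)$.
We have $T_\alpha = \int \phi(f)\,d\mu$, where
$$
\phi(t) = \frac{t^\alpha-1-\alpha(t-1)}{\alpha-1} \ \ (\alpha>1), \qquad
\phi(t) = t\log t-t+1 \ \ (\alpha=1).
$$
The function $\phi$ is comparable to $(t-1)^2$ on $[0,2]$. On $[2,\infty)$, it is comparable to
$t^\alpha$ and to $t\log t$, respectively.

\vskip2mm
{\bf Lower bound on $K$.} Since $T_\alpha(\mu_h||\mu) \leq C\|h\|_2^2$ on $\mathcal H$, we have $B \leq CK$.
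Let $\mu(A) \geq 1/2$, and let $\mu_A$ be the normalized restriction of $\mu$ to $A$. For any $\nu$,
\begin{equation}
\Big(\int \rho_A^p\,d\nu\Big)^{1/p} \leq W_p(\nu,\mu_A) \leq K\big(T_\alpha(\nu||\mu)^\theta+C\big).
\tag{5.1}
\end{equation}
Let $t>0$, and suppose that $b = \mu\{\rho_A>t\}$ is positive. Note that $b \leq 1/2$.
Taking for $\nu$ the normalized restriction of $\mu$ to $\{\rho_A>t\}$, we get
$t \leq CKb^{-1/r}$ for $\alpha>1$, and $t \leq CK\log^\theta(1/b)$ for $\alpha=1$.
This gives $M \leq CK$ when $\alpha\gamma<1$.

If $\alpha\gamma=1$, then $r=\beta p$. Let $w=\min(\rho_A^p,N)$, which we may assume is not a.e. zero,
and take the density $f$ proportional to $w^{\beta-1}$. By (5.1) and $\|f\|_\alpha \geq 1$,
$$
\|w\|_\beta\,\|f\|_\alpha = \int wf\,d\mu \leq CK^p\,\|f\|_\alpha.
$$
Letting $N \to \infty$, we again get $M \leq CK$. If $\alpha\gamma>1$, then $M=0$.

\vskip2mm
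{\bf Upper bound on $K$.} If $B=0$, then $\mu$ is a point mass and $K=0$. So, rescaling the metric,
we may assume that $B+M=1$. Let $\nu$ have density $f$, with $0<T=T_\alpha(\nu||\mu)<\infty$.
Put $g=(f-2)_+$ and $m=\int g\,d\mu \leq 1$. By the properties of $\phi$, each of the quantities
\begin{equation}
\|\min(f,2)-1\|_2^2, \qquad m, \qquad \|g\|_\alpha^\alpha, \qquad \int g\log g\,d\mu \tag{5.2}
\end{equation}
is at most $CT$.

Take $\tilde g$ from Lemma 5.1 ($\tilde g=0$ if $m=0$), and let $h=\min(f,2)+\tilde g-1$. Then
$-1 \leq h \leq 3$, $\int h\,d\mu=0$, and $\|h\|_2^2 \leq CT$, since $\|\tilde g\|_2^2 \leq 2m$.
Lemma 4.1 with $N=3$ gives $W_p(\mu,\mu_h) \leq CT^\theta$. To pass from $\nu$ to $\mu_h$, one only has to
move $g\mu$ to $\tilde g\mu$. Hence, it is enough to show that, for $m>0$,
\begin{equation}
\int wg\,d\mu \leq CT^\gamma, \quad {\rm where} \ \ w=\rho_A^p, \ \ \mu(E \setminus A) \leq m/2. \tag{5.3}
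\end{equation}

{\bf Case 1:} $\alpha=1$, $\gamma<1$. Here $\int \exp\{w^{1/\gamma}\}\,d\mu \leq 2$. The entropy inequality
for the density $g/m$, together with (5.2), gives
$$
\int w^{1/\gamma}g\,d\mu \leq \int g\log(g/m)\,d\mu+m\log 2 \leq CT\log(e/m).
$$
By H\"older's inequality, $\int wg\,d\mu \leq m^{1-\gamma}\,(CT\log(e/m))^\gamma$. This implies (5.3),
because $m^{1-\gamma}\log^\gamma(e/m)$ is bounded on $(0,1]$.

\vskip2mm
{\bf Case 2:} $\alpha>1$, $\alpha\gamma<1$. Here $\mu\{w>t\} \leq t^{-\beta/(\alpha\gamma)}$, so that
$\|w\,1_{\{w>t\}}\|_\beta \leq Ct^{1-1/(\alpha\gamma)}$ for all $t>0$. Thus
$\int wg\,d\mu \leq t+Ct^{1-1/(\alpha\gamma)}\,T^{1/\alpha}$, and we choose $t=T^\gamma$.

\vskip2mm
{\bf Case 3:} $\alpha>1$, $\alpha\gamma=1$. Here $\int wg\,d\mu \leq \|w\|_\beta\,\|g\|_\alpha \leq CT^\gamma$.

\vskip2mm
{\bf Case 4:} $\alpha\gamma>1$. Put $s_k=2^{-k-1}m$ for $k \geq 0$, and let $t_k$ be the smallest $t \geq 0$
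such that $\mu\{\rho_A>t\} \leq s_k$. Then $t_0=0$ and $\mu\{\rho_A \geq t_k\} \geq s_k$.
Applying (4.1) to the set $\{\rho_A \leq t_k\}$, we get
$$
(t_{k+1}-t_k)\,s_{k+1}^{1/p} \leq (2s_k)^\theta.
$$
Since $\rho_A \leq \sum_k (t_{k+1}-t_k)\,1_{\{\rho_A>t_k\}}$ a.e., it follows that
$$
\|\rho_A\|_{\beta p} \leq C\sum_{k \geq 0} s_k^{\theta-\frac{1}{\alpha p}} \leq Cm^{\theta-\frac{1}{\alpha p}}.
$$
This includes the case $\alpha=1$, $\beta=\infty$. Hence
$\int wg\,d\mu \leq Cm^{\gamma-1/\alpha}\,T^{1/\alpha} \leq CT^\gamma$.
\qed

\vskip3mm
Theorem 2.2 follows from Theorem 2.1 and Lemma 4.2. Corollary 2.3 is its case $\alpha=1$.

\section{{\bf Random Test Functions}}

\noindent
The measure $\eta$ in Theorem 3.1 will be found by convex duality. The dual problem involves vector-valued
functions, whereas a transport inequality tests scalar ones. The same difficulty occurs for the fastest
mixing Markov process on a graph \cite{SBXD}. There the vector and scalar problems are compared with a
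logarithmic loss in the number of vertices, see \cite{N}, \cite{OZ}. We borrow from this setting the
use of duality and of random projections. The number of vertices has to be replaced with an estimate
which does not depend on the measure or on the number of coordinates.

Let $1<p \leq 2$, so that $q \geq 2$. Fix $0<\ep \leq 1/32$, and put $R=4000\sqrt{L(\ep)}$.
Denote by $\mathcal U$ the class of all $u \in C_b^1$ for which $0$ is a median under $\mu$.
By Cauchy's inequality, any bounded function with median $0$ satisfies
$(\int u\,d\mu)^2 \leq \frac12\int u^2\,d\mu$, that is,
\begin{equation}
\Var_\mu(u) \geq \frac12\int u^2\,d\mu. \tag{6.1}
\end{equation}
For a map $U:\R^n \to \R^N$ whose derivative has operator norm $\|U'\|$, and for a function $\Phi$ on $\R^n$, put
$$
\Phi_U = |U|^2-R^q\,\|U'\|^q, \qquad Q\Phi(x) = \inf_y\,\big[\Phi(y)+|x-y|^p\big].
$$

\vskip2mm
{\bf Proposition 6.1.} {\sl Suppose that
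\begin{equation}
W_p^p(\mu,\mu_h) \leq \tfrac12\,\big(\ep^2+\|h\|_2^2\big) \quad {\sl for \ all} \ h \in {\mathcal H}. \tag{6.2}
\end{equation}
Then $\int Q\Phi_U\,d\mu \leq 1000\,\ep^2$ for any $N$ and any map $U$ with coordinates in $\mathcal U$.}

\vskip4mm
To prepare for the proof, fix such a map and put
$$
V=\frac{U}{\max(1,|U|)}, \qquad m=\int |V|^2\,d\mu, \qquad \psi=Q\Phi_U.
$$
The function $\psi$ is bounded and measurable. We write $\psi=\psi_+-\psi_-$ and define $r_0=r_0(x)$ by
$$
r_0^p = |V(x)|^2+\psi_-(x)+\ep^2.
$$
The coordinates $V_i$ have the same signs as those of $U$, so they have median $0$. By (6.1),
\begin{equation}
\sum_{i=1}^N \Var_\mu(V_i) \geq m/2. \tag{6.3}
\end{equation}

\vskip2mm
{\bf Lemma 6.2.} {\sl If $r \geq r_0(x)$, the Lipschitz semi-norm $\ell$ of $V$ on the ball
$\{y:|y-x| \leq r\}$ satisfies $\ell r \leq 3r^p/R$.}

\vskip3mm
{\bf Proof.} By the definition of $\psi$, for all $y$,
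$$
R^q\,\|U'(y)\|^q \leq |U(y)|^2+|x-y|^p+\psi_-(x).
$$
The pointwise Lipschitz constant of $V$ at $y$ is at most $\|U'(y)\|/\max(1,|U(y)|)$.
Divide the above inequality by $\max(1,|U(y)|)^q$. Since $q \geq 2$, the first term on the right becomes
at most $|V(y)|^2$. On the ball we have $|V(y)|^2 \leq |V(x)|^2+2\ell r$, because $|V| \leq 1$.
Taking the supremum over the ball, which is convex, we get
$$
(R\ell)^q \leq |V(x)|^2+2\ell r+r^p+\psi_-(x) \leq 2\ell r+2r^p.
$$
By Young's inequality, $2\ell r \leq \frac1q(R\ell)^q+\frac1p(2r/R)^p \leq \frac12(R\ell)^q+r^p$.
Hence $(R\ell)^q \leq 6r^p$, and so $R\ell \leq 3r^{p-1}$.
\qed

\vskip4mm
{\bf Lemma 6.3.} {\sl There is a random continuous function $v:\R^n \to [-\frac12,\frac12]$ such that
$\E\,\Var_\mu(v) \geq m/64$ and such that the function
$\Delta(x)=\sup_y\,[v(y)-v(x)-|x-y|^p]$ satisfies
\begin{equation}
\E\,\Delta(x) \leq \frac{r_0(x)^p}{640}+\ep^2, \quad x \in \R^n. \tag{6.4}
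\end{equation}}

{\bf Proof.} {\bf Case} $n \geq 2$. Let $Z$ be a standard Gaussian vector in $\R^N$, and let $\Theta$ be
independent of $Z$ and uniform on $[0,2\pi]$. Put
$$
v(x)=\tfrac12\,\sin\big(\langle Z,V(x)\rangle+\Theta\big).
$$
Averaging first over $\Theta$ and using $|V(x)-V(y)| \leq 2$, we find
$$
\E\,(v(x)-v(y))^2 = \tfrac14\,\big(1-e^{-|V(x)-V(y)|^2/2}\big) \geq \tfrac1{20}\,|V(x)-V(y)|^2.
$$
By (6.3), $\E\,\Var_\mu(v) \geq m/40$.

Now fix $x$. For $r \geq r_0$, let $\ell$ be as in Lemma 6.2, and put
$$
\xi(r)=\sup_{|y-x| \leq r}\,|\langle Z,V(y)-V(x)\rangle|.
$$
The Sudakov-Fernique comparison with the process $\ell\,\langle Z',y-x\rangle$, where $Z'$ is
standard Gaussian in $\R^n$, gives
$$
\E\,\xi(r) \leq 2\ell r\sqrt n \leq 6\sqrt n\,r^p/R \leq r^p/640.
$$
As a function of $Z$, $\xi(r)$ has Lipschitz semi-norm at most $\ell r \leq 3r^p/R$.
By the Gaussian concentration inequality,
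$$
\P\{\xi(r)>r^p/2\} \leq \P\{\xi(r)-\E\,\xi(r)>r^p/4\} \leq e^{-R^2/288} \leq \ep^4.
$$

Define $r_k^p=2^kr_0^p$. For $|y-x| \leq r_0$, the expression $v(y)-v(x)-|x-y|^p$ is at most $\xi(r_0)$.
For $r_{k-1}<|y-x| \leq r_k$, it is at most 1, and it can be positive only if $r_{k-1}<1$ and
$\xi(r_k)>r_k^p/2$. Since $r_0^p \geq \ep^2$, there are at most $\ep^{-2}$ indices $k \geq 1$ with $r_{k-1}<1$.
Hence $\E\,\Delta(x) \leq \E\,\xi(r_0)+\ep^{-2}\ep^4$, which gives (6.4).

\vskip2mm
{\bf Case} $n=1$. No randomness is needed. Let $x_0$ be a median of $\mu$, and let $2v(x)$ be the number
$\int_{x_0}^x |V'(t)|\,dt$, truncated to the interval $[-1,1]$. Then $v$ has median $0$, and
$|v(x)| \geq \frac14\,|V(x)-V(x_0)|$. By (6.1) and (6.3), $\Var_\mu(v) \geq m/64$.
By Lemma 6.2, $|v(y)-v(x)| \leq \frac3R\max(r_0,|x-y|)^p$. Hence $\Delta(x) \leq 3r_0^p/R$, and (6.4) follows.
\qed

\vskip4mm
{\bf Proof of Proposition 6.1.} First assume that the set $A=\{|U| \leq 1\}$ has measure at least $1/2$.
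We claim that then
\begin{equation}
\int \psi\,d\mu \leq 1000\,\ep^2-2m. \tag{6.5}
\end{equation}
In the definition of $\psi(x)$, take for $y$ a point of $A$ nearest to $x$. This gives
$\psi_+ \leq |V|^2+\rho_A^p$. Since $\mu(\R^n \setminus A) \leq m$, (4.1) and (6.2) yield
\begin{equation}
\int \psi_+\,d\mu \leq 2m+\ep^2. \tag{6.6}
\end{equation}

Next, take $v$ from Lemma 6.3. For each realization, $h=v-\int v\,d\mu$ belongs to $\mathcal H$.
Integrate the inequality $v(y)-v(x) \leq |x-y|^p+\Delta(x)$ over an optimal coupling of $\mu$ and $\mu_h$.
By (6.2),
$$
\Var_\mu(v) = \int v\,d\mu_h-\int v\,d\mu \leq \tfrac12\,\ep^2+\tfrac12\,\Var_\mu(v)+\int \Delta\,d\mu.
$$
Taking expectations, we get
$$
\frac{m}{128} \leq \frac32\,\ep^2+\frac1{640}\,\Big(m+\int \psi_-\,d\mu+\ep^2\Big),
$$
that is, $\int \psi_-\,d\mu \geq 4m-961\,\ep^2$. Together with (6.6), this proves (6.5).

In the remaining case, $|U|$ has a median $\tau>1$. The bound (6.5) applies to the map $U/\tau$, for which
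$m \geq 1/2$. Since $\ep \leq 1/32$, it gives $\int Q\Phi_{U/\tau}\,d\mu \leq 0$.
But $\Phi_U \leq \tau^2\,\Phi_{U/\tau}$, because $q \geq 2$. As $\tau>1$, it follows that
$Q\Phi_U \leq \tau^2\,Q\Phi_{U/\tau}$. Hence $\int Q\Phi_U\,d\mu \leq 0$.
\qed

\section{{\bf Proof of Theorem 3.1 and Corollary 3.2}}

\noindent
{\bf Proof of Theorem 3.1.} The left inequality in (3.2) follows from Lemma 4.3, and the right one
from (3.1). It is enough to prove (3.1) for $\ep \leq 1/32$. Indeed, the measure obtained for $\ep=1/32$
serves for all larger $\ep$, with another constant.

If $\omega_p(\ep)=0$, then $\mu$ is a point mass, and we take $\eta=\mu$. Otherwise, since both sides
of each inequality in (3.1) are homogeneous of degree one under dilations of $\R^n$, we may assume that
\begin{equation}
(4\,\omega_p(\ep))^p=\ep^2/4. \tag{7.1}
\end{equation}
For $h \in \mathcal H$, Lemma 4.1 with $N=\lfloor \|h\|_2/\ep \rfloor+1$ gives
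$W_p(\mu,\mu_h) \leq 4\,\omega_p(\ep)\,(1+\|h\|_2/\ep)$. As $p \leq 2$, we get
$W_p^p(\mu,\mu_h) \leq \frac14\,(\ep+\|h\|_2)^2$. Thus (6.2) is fulfilled.

For $u \in \mathcal U$, consider on ${\mathcal P}_p(\R^n)$ the functional
$$
J_u(\eta)=W_p^p(\mu,\eta)+\int \big(u^2-R^q\,|\nabla u|^q\big)\,d\eta.
$$
It is convex and weakly lower semi-continuous. We claim that the sets
${\mathcal C}_u=\{J_u \leq 1001\,\ep^2\}$, $u \in \mathcal U$, have a common point.
The set ${\mathcal C}_0$ is a closed $W_p$-ball, so it is weakly compact. Hence it suffices to consider
finitely many functions $u_1,\dots,u_N$.

Suppose that the corresponding sets have no common point. By separation of convex sets in $\R^N$,
there are $\lambda_i \geq 0$ with sum 1 such that
\begin{equation}
\sum_{i=1}^N \lambda_i J_{u_i}(\eta) \geq 1001\,\ep^2 \quad {\rm for \ all} \ \eta \in {\mathcal P}_p(\R^n).
\tag{7.2}
\end{equation}
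Let $U$ have coordinates $\sqrt{\lambda_i}\,u_i$. By Jensen's inequality,
$$
\|U'\|^q \leq \Big(\sum_i \lambda_i\,|\nabla u_i|^2\Big)^{q/2} \leq \sum_i \lambda_i\,|\nabla u_i|^q.
$$
So, the sum in (7.2) is at most $W_p^p(\mu,\eta)+\int \Phi_U\,d\eta$. Fix a dense sequence in $\R^n$, and
let $y(x)$ be its first element $y$ such that $\Phi_U(y)+|x-y|^p<Q\Phi_U(x)+\ep^2/2$. This map is
Borel measurable, and $y(x)-x$ is bounded. If $\eta$ is the image of $\mu$ under it, Proposition 6.1 gives
$$
W_p^p(\mu,\eta)+\int \Phi_U\,d\eta \leq \int Q\Phi_U\,d\mu+\ep^2/2<1001\,\ep^2.
$$
This contradicts (7.2) and proves the claim.

Let $\eta$ belong to all ${\mathcal C}_u$. The choice $u=0$ gives $W_p^p(\mu,\eta) \leq 1001\,\ep^2$,
which by (7.1) is the first bound in (3.1). Further, if $u \in \mathcal U$ and
$R^q\int |\nabla u|^q\,d\eta \leq \ep^2$, then $\int u^2\,d\eta \leq 1002\,\ep^2$.
The class $\mathcal U$ is invariant under multiplication by scalars, and every function in $C_b^1$
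differs from one of its members by a constant. Therefore,
$$
S_p(\eta) \leq 32\,R\,\ep^{1-2/q}=32\,R\,\ep^{2/p-1}.
$$
Since $\ep^{2/p} \leq 16\,\omega_p(\ep)$ by (7.1), this is the second bound in (3.1).
\qed

\vskip4mm
{\bf Proof of Corollary 3.2.} The function $\omega_p$ is bounded. Hence, by Theorem 2.1, (1.1) is equivalent
to the conditions $M<\infty$ and $\omega_p(\ep)=O(\ep^{2\theta})$ as $\ep \to 0$. Sufficiency now follows
from (3.2). For necessity, let $\ep$ be small, and apply (3.1) at the point $\ep_1=\ep\sqrt{L(\ep)} \leq 1$.
Since $L(\ep_1) \leq L(\ep)$, we get
$$
A_p(\ep) \leq 2C\,\omega_p(\ep_1)=O\big(\ep^{2\theta}L(\ep)^\theta\big).
$$
\qed

\section{{\bf Proof of Theorem 3.3}}

\noindent
On a fine grid in a high-dimensional cube, real Lipschitz functions have a much smaller variance than the
identity map. This type of gap is familiar from the study of the spread constant, cf. \cite{ABS}, \cite{N}.
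We reproduce it in $\R^3$ by means of a system of trees which almost touch each other.
All constants in this section are absolute.

\vskip2mm
{\bf Construction.} Let $d \geq 2$, $N=d^d$, and $\ep=N^{-5}$. Denote by $z_1,\dots,z_N$ the points of the grid
$d^{-3/2}\{1,\dots,d\}^d$, and by $\bar\mu$ the uniform distribution on it. The grid has diameter less than 1,
and the variances of the coordinates under $\bar\mu$ add up to $(1-d^{-2})/12 \geq 1/16$.
The measure $\bar\mu$ is obtained from the uniform distribution on $[0,d^{-1/2}]^d$, whose Poincar\'e constant is
$1/(\pi^2d)$, by moving each point by at most $1/d$. Hence
\begin{equation}
\sqrt{\Var_{\bar\mu}(u)} \leq 2/\sqrt d \quad {\rm whenever} \ \|u\|_{\rm Lip} \leq 1. \tag{8.1}
\end{equation}

Put $r_{ij}=|z_i-z_j|^{1/2}$, and define the subsets of $\R^3$
$$
\Gamma_i=\big([1,N] \times \{i\} \times \{0\}\big) \cup \big(\{i\} \times [1,N] \times \{1\}\big) \cup
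\bigcup_{j=1}^N \big(\{j\} \times \{i\} \times [0,1-r_{ij}]\big).
$$
Since $r_{ii}=0$, each $\Gamma_i$ is connected. It is a tree of length at most $3N$. For $i \neq j$, the distance
between $\Gamma_i$ and $\Gamma_j$ equals $r_{ij}$. It is attained at the points
$a_{ij}=(j,i,1-r_{ij}) \in \Gamma_i$ and $b_{ij}=(j,i,1) \in \Gamma_j$. Let $\sigma_i$ be the normalized length
on $\Gamma_i$, and put
$$
\mu=\frac1N\sum_i \sigma_i, \qquad \Gamma=\bigcup_i \Gamma_i.
$$

{\bf Upper bound on $\omega_2(\ep)$.} For any probability measure $\sigma$ on $\Gamma_i$,
\begin{equation}
W_2(\sigma,\sigma_i) \leq 6N\,\|\sigma-\sigma_i\|_{\rm TV}. \tag{8.2}
\end{equation}
Indeed, parametrize by $[0,1]$, with constant speed at most $6N$, a closed walk which passes every edge of
$\Gamma_i$ twice. Lift measures to $[0,1]$ by choosing a preimage uniformly at random. This takes $\sigma_i$
to the Lebesgue measure and does not increase the total variation distance. On $[0,1]$, a quantile function
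differs from the identity by at most the total variation distance to the Lebesgue measure. This proves (8.2).

If a probability measure on $\Gamma$ is within $\ep$ of $\mu$ in the total variation norm, its normalized
restriction to $\Gamma_i$ is within $2N\ep$ of $\sigma_i$. Hence, by (8.2), any two such measures which give
the same mass to each $\Gamma_i$ are at $W_2$-distance at most $24N^2\ep$.

Now let $\nu=\mu_h$ with $h \in \mathcal H$, $\|h\|_2 \leq \ep$, and put
$\bar\nu=\sum_i \nu(\Gamma_i)\,\delta_{z_i}$. By the Kantorovich duality and (8.1),
$W_1(\bar\mu,\bar\nu) \leq 2\ep/\sqrt d$. Let $(m_{ij})$ be a $W_1$-optimal plan from $(\bar\mu-\bar\nu)_+$ to
$(\bar\nu-\bar\mu)_+$. Its total mass is at most $\ep/2$. With $c_i=\min(1/N,\nu(\Gamma_i))$, define
$$
\mu'=\sum_i c_i\sigma_i+\sum_{i,j} m_{ij}\,\delta_{a_{ij}}, \qquad
\nu'=\sum_i c_i\sigma_i+\sum_{i,j} m_{ij}\,\delta_{b_{ij}}.
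$$
Then $W_2^2(\mu',\nu') \leq \sum m_{ij}\,r_{ij}^2=W_1(\bar\mu,\bar\nu)$. The previous paragraph applies to
the pairs $(\mu,\mu')$ and $(\nu,\nu')$. As a result,
\begin{equation}
\omega_2(\ep) \leq 48N^2\ep+\big(2\ep/\sqrt d\,\big)^{1/2} \leq 50\,\ep^{1/2}d^{-1/4}. \tag{8.3}
\end{equation}

{\bf Lower bound on $S_2(\eta)$.} Define $U=z_i$ on $\Gamma_i$. Then $|U(x)-U(y)| \leq \min(1,|x-y|^2)$ on $\Gamma$.
Extend $U$ to $\R^3$ by Whitney's formula $U(y)=\sum_k \varphi_k(y)\,U(x_k)$, see \cite{St}, Chapter VI.
Here $(\varphi_k)$ is a smooth partition of unity on $\R^3 \setminus \Gamma$ of bounded multiplicity with
$|\nabla\varphi_k| \leq C/\rho_\Gamma$, and the points $x_k \in \Gamma$ satisfy $|y-x_k| \leq C\rho_\Gamma(y)$
on the support of $\varphi_k$. In particular, $|U(y)-U(x)| \leq C|x-y|^2$ for $x \in \Gamma$ and all $y$,
so $U'=0$ on $\Gamma$. Subtracting from $U(x_k)$ the value of $U$ at a point of $\Gamma$ nearest to $y$, we obtain
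for the Hilbert-Schmidt norm
$$
\|U'(y)\|_{\rm HS} \leq C\min(1,\rho_\Gamma(y)).
$$
Thus $U$ is $C$-Lipschitz, and its coordinates $U_k$ belong to $C_b^1$. For any $\eta$ with $S_2(\eta)<\infty$,
$$
\frac14 \leq \Big(\sum_k \Var_\mu(U_k)\Big)^{1/2} \leq \Big(\sum_k \Var_\eta(U_k)\Big)^{1/2}+C\,W_2(\mu,\eta)
\leq C\,(S_2(\eta)+1)\,W_2(\mu,\eta).
$$
In the last step we used (2.1) and $\int \rho_\Gamma^2\,d\eta \leq W_2^2(\mu,\eta)$.

Suppose that $W_2(\mu,\eta) \leq \lambda\,\omega_2(\ep)$. By (8.3), $\omega_2(\ep) \to 0$ as $d \to \infty$.
Hence, for large $d$, we have $S_2(\eta) \geq c/(\lambda\,\omega_2(\ep))$. Using (8.3) once more,
$$
\ep\,S_2(\eta) \geq \frac{c}{2500\,\lambda}\,\sqrt d\ \omega_2(\ep).
$$
It remains to note that $\log(1/\ep)=5d\log d$.
\qed

\section{{\bf Proof of Theorem 3.4}}

\noindent
Let $h$ be a function on $(0,1)$ with $|h| \leq 1/2$ and zero integral, and put $H(s)=\int_0^s h(t)\,dt$.
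The image $\nu$ of $(1+h)\,ds$ under $F^{-1}$ has the form $\mu_{\tilde h}$, where $\tilde h(F^{-1})$ is the
conditional expectation of $h$ given $F^{-1}$. So, $\tilde h \in \mathcal H$ and
$\|\tilde h\|_2^2 \leq \int h^2\,ds$. The increasing map $s+H(s)$ takes $(1+h)\,ds$ to the Lebesgue measure.
Since monotone couplings are optimal on the line,
\begin{equation}
W_p^p(\mu,\nu)=\int_0^1 \big|F^{-1}(s+H(s))-F^{-1}(s)\big|^p\,(1+h(s))\,ds. \tag{9.1}
\end{equation}

{\bf Upper bound on $\omega_p$.} Given $h_0 \in \mathcal H$ with $\|h_0\|_2 \leq \ep$, take $h=\frac18\,h_0(F^{-1})$,
so that $\nu=\mu_{h_0/8}$. Put $\delta_k=\max_{I_k}|H|$. Since $|H(s)| \leq \frac18\min(s,1-s)$, we have
$\delta_k \leq l_k/4$. For $k \geq 1$ and $s \geq 2l_k$, we also have $\delta_k \leq \int_0^s |h|\,dt$.
Hence, by Hardy's inequality,
$$
\sum_{k \geq 1}\frac{\delta_k^2}{4l_k} \leq
\sum_{k \geq 1}\int_{2l_k}^{4l_k}\Big(\frac1s\int_0^s |h|\,dt\Big)^2ds \leq 4\int_0^1 h^2\,ds \leq \frac{\ep^2}{16}.
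$$
The same bound holds for the sum over $k \leq -1$. So, the sequence $(\delta_k)$ is admissible, and (9.1) gives
$W_p^p(\mu,\nu) \leq 2\,\Omega_p^p(\ep)$. By Lemma 4.1 with $N=8$, $\omega_p(\ep) \leq 32p\,\Omega_p(\ep)$.

\vskip2mm
{\bf Lower bound on $\omega_p$.} Take an admissible sequence $(\delta_k)$. We may assume that only finitely many
of its terms are non-zero. Put
$$
H(s)=\max_k\ \delta_k\,\Big(1-\frac{2}{l_k}\,{\rm dist}(s,I_k)\Big)_+.
$$
This function vanishes near 0 and 1, and $H \geq \delta_k$ on $I_k$. Its derivative $h$ satisfies $|h| \leq 1/2$ and
$\int h^2\,ds \leq 4\sum_k \delta_k^2/l_k \leq 4\ep^2$. Applying (9.1) to $h$ and to $-h$, we get, for each choice
of the sign,
$$
\sum_k \int_{I_k}\big|F^{-1}(s \pm \delta_k)-F^{-1}(s)\big|^p\,ds \leq 2\,\omega_p^p(2\ep).
$$
Therefore, $\Omega_p(\ep) \leq 4\,\omega_p(2\ep) \leq 16p\,\omega_p(\ep)$, by Lemma 4.1 with $N=2$.
The last assertion of the theorem now follows from Theorem 2.1.
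\qed

\end{document}
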